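# Maximizing Relaxed Margins in Few Rounds: Faster Boosting Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shalev-Shwartz and Singer introduced a family of relaxations of the $\ell_1$ margin. They showed that each can be maximized to accuracy $\epsilon$ in $O(\log(m)/\epsilon^2)$ iterations, every one of which scans the $m\times n$ matrix of examples and hypotheses. We determine the optimal exponent of $\epsilon$ when an iteration reads only a batch of $\mathrm{poly}(\log(mn)/\epsilon)$ rows and columns. For every relaxation that treats the examples symmetrically, including the hard and soft margins, $O(\sqrt{\log(m)\log(n)/\epsilon})$ iterations suffice. To our knowledge, the best earlier bound on the number of sequential accesses to the matrix was $\tilde O(\epsilon^{-2/3})$, even for the hard margin. For arbitrary relaxations, $\tilde O(\epsilon^{-2/3})$ iterations suffice. Both exponents are optimal, and for the hard margin on square matrices our bounds match up to a constant factor. The output still combines only $O(\log(m)/\epsilon^2)$ hypotheses.

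## 1 Introduction

A boosting algorithm seeks a weighted vote of base hypotheses that has a large margin on a training set. On noisy data the smallest margin is a poor objective. Shalev-Shwartz and Singer [SSS08] therefore associated a relaxed margin with each member of a family of convex penalties on distributions over the examples. Their main algorithmic result (Thm. 9 there) is that any of these margins can be maximized to accuracy $\epsilon$ in $O(\log(m)/\epsilon^2)$ iterations. The algorithm receives the matrix $A$ of label-adjusted predictions. In each iteration it computes the edges of all the hypotheses and keeps the best one.

This bound controls both the size of the final vote and the number of times the algorithm returns to the data. The size of the vote cannot be substantially reduced in the worst case. We show that the number of returns to the data can be reduced to roughly its fourth root. It suffices to visit $A$ about $\epsilon^{-1/2}$ times if the penalty is symmetric, and about $\epsilon^{-2/3}$ times in general. Each visit reads only a batch of rows and columns. Lower bounds show that the gap between the two cases is real.

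The main idea is as follows. Once a batch has been read, the unknown entries are those in an unread row and an unread column. If the distribution puts mass $x$ on unread examples and the vote puts mass $y$ on unread hypotheses, these entries affect the payoff by at most $xy$. We set them to zero and charge both players quadratically for using them. The resulting pair of strategies is violated only by a light set of rows and columns, and only by $O(x+y)$. Over $T$ iterations, each of these two facts contributes a factor of $1/T$ to the error.

**Related Work** Boosters that add one hypothesis per iteration attain bounds of order $\log(m)/\epsilon^2$ for the hard margin [RW05]. For the soft margin with weights capped at $1/\nu$, the bound is of order $\log(m/\nu)/\epsilon^2$ [WGV08, MHT22]. The exponent is optimal for such boosters, because the vote itself may need about that many hypotheses [KY99, GLM19]. We avoid this obstacle by adding many hypotheses at once. Like the algorithm of [SSS08], ours take the matrix as input. They do not reduce the number of calls to a black-box weak learner.

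Smoothing and extragradient methods use $O(\sqrt{\log(m)\log(n)}/\epsilon)$ sequential matrix-vector products [Nes05, Nem04]. For zero-sum games, which correspond to the hard margin, Karmarkar, O'Carroll and Sidford recently reduced this to $\tilde O(\epsilon^{-2/3})$ [KOS26]. That is optimal up to logarithms for deterministic methods that make one product at a time [KS24]. The exponent $2/3$ also arises in ball-acceleration methods for maximal losses and for particular distributionally robust objectives [CJJS21, CH22, CJJS24]. Our first bound goes below this exponent by using batches. Our second attains it for every convex penalty. Grigoriadis and Khachiyan [GK95] read one row and one column per round. They read fewer entries in total than we do, but take $O(\log(mn)/\epsilon^2)$ rounds.

Several of our tools are borrowed. Solving a sampled problem and raising the weights of its violators is due to Clarkson [Cla95]. Large multipliers were used to save passes in [AKZ19], and Assadi [Ass24] used sampling and reweighting to approximate matchings in $O(\log(n)/\epsilon)$ passes. Our second algorithm takes a damped extragradient step in the spirit of [SS99, Nem04]. The lower bounds use chains that are revealed one link at a time, as in [NY83]. The new ingredients are the penalized game on the partially read matrix, its combination with reweighting, and the two hard instances.

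## 2 Notation and basic definitions

Let $A\in[-1,1]^{m\times n}$ have entries $A_{i,j}=y_ih_j(\mathbf x_i)$, where $m,n\ge2$, and let $\epsilon\in(0,1/2]$. We write $A^\dagger$ for the transpose, $\mathbb S^m$ for the simplex, $\mathbb B_1^n$ for the unit $\ell_1$ ball, $e^j$ for a coordinate vector, and $\mathrm{KL}$ for relative entropy. The mass that $d$ puts on a set $V$ is $d(V)$. A quantity is *poly* if it is at most a fixed power of $\log(4mn)/\epsilon$. Nets and approximations are in the $\ell_\infty$ norm, and $\tilde O$ hides powers of $\log(mn/\epsilon)$.

A *relaxation* is a closed convex function $f$ that is finite somewhere on $\mathbb S^m$. Put

$$M(\theta)=\min_{d\in\mathbb S^m}\big(f(d)+\langle d,\theta\rangle\big),\qquad \rho=\max_{w\in\mathbb B_1^n}M(Aw). \tag{1}$$

For the functions considered in [SSS08], their Lemma 8 shows that $M(Aw)$ equals their relaxed margin $\max_\gamma(\gamma-f^\star([\gamma-Aw]_+))$. The hard margin is the case $f=0$. The indicator of $\{\|d\|_\infty\le1/\nu\}$ gives the soft margin $\mathrm{AvgMin}_\nu$, the average of the $\nu$ smallest entries. The function $M$ is always 1-Lipschitz. A vector $w\in\mathbb B_1^n$ is *$\epsilon$-accurate* if $M(Aw)\ge\rho-\epsilon$.

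**Definition 1 (round)** *In a round with batch size $b$, an algorithm names at most $b$ rows and $b$ columns of $A$ and receives their entries. It knows $f$ and has no other access to $A$.*

A round can be carried out in a single pass over $A$, and it touches at most $b(m+n)$ entries.

**Definition 2 (symmetric relaxation)** *A relaxation is symmetric if it is invariant under permutations of the examples.*

This includes both families of examples in [SSS08] whenever the norm is permutation invariant, and in particular all $\ell_p$ constraints and penalties.

**Definition 3 (sparse relaxation)** *A relaxation is $(g,\kappa)$-sparse if the examples are partitioned into $g$ blocks such that $f$ is invariant under permutations within blocks and, for every $\theta$, the minimum in Eq. (1) is attained by a vector with at most $\kappa$ non-zeros in each block.*

The hard margin is $(1,1)$-sparse. Lemma 13 in the appendix reduces every symmetric relaxation to a sparse one.

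In Secs. 3 and 4 and in the appendix we replace $A$ by $[A,-A]$, so that $w$ ranges over $\mathbb S^n$, and we fix $\eta=\epsilon/100$. Both algorithms generate pairs $(d_t,w_t)\in\mathbb S^m\times\mathbb S^n$. We analyze them through

$$G_t(d,w)=f(d_t)+\langle d_t,Aw\rangle-f(d)-\langle d,Aw_t\rangle .$$

**Lemma 4** *Let $\bar d,\bar w$ be the averages of $d_t,w_t$ with weights $a_t>0$. Let $d^*$ attain $M(A\bar w)$, and let $w^*=e^j$, where $j$ maximizes $(A^\dagger\bar d)_j$. Then*

$$\rho-M(A\bar w)\le\frac{\sum_ta_tG_t(d^*,w^*)}{\sum_ta_t}.$$

**Proof:** By convexity of $f$, the right-hand side is at least $f(\bar d)+\max_j(A^\dagger\bar d)_j-M(A\bar w)$. By Eq. (1), the sum of the first two terms is at least $\rho$. ∎

## 3 Pools of examples and hypotheses

In this section we describe how the rows and columns to be read are chosen. The procedure runs for $T$ iterations on an index set $[N]$ partitioned into $g$ blocks. It has parameters $\kappa$, $K\ge3$ and $R$. Every index starts with weight 1, and $p$ denotes the normalized weights. An iteration has two steps.

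- **Draw.** Form a *pool* $P$. It contains the first $\kappa$ indices of each block, or the whole block if it is smaller. Every other index $i$ is included independently with probability $\min\{1,Rp_i\}$.
- **Update.** Receive a vector $\tilde\theta\in[-1,1]^N$, which may depend on $P$. An index $i\notin P$ is *marked* if $\tilde\theta_i<\tau-5\eta$, where $\tau$ is the $\kappa$th smallest entry of $\tilde\theta$ among the pool indices of its block. Multiply the weight of every marked index by $K$.

The first lemma says that no index is marked often.

**Lemma 5** *Let $\Theta\subseteq[-1,1]^N$ be a fixed set with an $\eta$-net of size $e^H$. Put*

$$E=2\kappa+8\big(H+\log(800gT/\eta)\big),\qquad R=KTgE.$$

*With probability at least $0.99$, the following holds whenever all the vectors $\tilde\theta$ are within $\eta$ of $\Theta$. Every pool has at most $3R$ indices, and every index is marked at most $1+\log_KN$ times.*

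**Proof:** Fix an iteration and condition on the past. For each block, each net point $v$, and each multiple $\gamma$ of $\eta$ in $(-1-3\eta,1-2\eta]$, consider the set

$$S=\{i\text{ in the block}:\ Rp_i<1,\ v_i<\gamma\}.$$

There are at most $4ge^H/\eta$ such sets. If $Rp(S)\ge E$, Chernoff's bound gives $\Pr[|S\cap P|<\kappa]\le e^{-E/8}$. Hence, except with probability $1/(200T)$, each of these sets with $|S\cap P|<\kappa$ has $p(S)<E/R$. Also $|P|\le g\kappa+2R\le3R$, except with probability $e^{-R/3}\le1/(200T)$.

Assume both events. Given $\tilde\theta$, choose a net point $v$ within $2\eta$ of it. For a block with threshold $\tau$, take the multiple $\gamma$ of $\eta$ in $(\tau-3\eta,\tau-2\eta]$ and the corresponding set $S$. Each $i\in S$ has $\tilde\theta_i<\tau$, so $|S\cap P|<\kappa$. Each marked index of the block has $v_i<\tau-3\eta$ and $Rp_i<1$, so it belongs to $S$.

The marked indices therefore have total mass at most $gE/R=1/(KT)$, and the total weight grows by a factor of at most $1+1/T$. After $T$ iterations it is at most $eN\le KN$. An index that was marked $r$ times has weight $K^r$, which proves the claim. ∎

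The second lemma says that unmarked indices can be traded for pool indices.

**Lemma 6** *Let $\|\theta-\tilde\theta\|_\infty\le\eta$, let $V$ be the set of marked indices, and let $d\in\mathbb S^N$ have at most $\kappa$ non-zeros per block. Then some permutation within blocks turns $d$ into a vector $d'$ with*

$$d'([N]\setminus P)=d(V),\qquad\langle d',\theta\rangle\le\langle d,\theta\rangle+7\eta .$$

**Proof:** In a block that is not contained in $P$, let $U$ consist of the $\kappa$ pool indices with the smallest entries of $\tilde\theta$. The vector $d$ has at least as many zeros in $U$ as it has non-zeros in the rest of the block. Exchange each non-zero coordinate $i\notin P\cup V$ with a distinct zero coordinate $i'\in U$. Since $i$ is unmarked, $\theta_{i'}\le\tau+\eta\le\theta_i+7\eta$. ∎

For the rows we run the procedure with $\Theta=A\mathbb S^n$. For the columns we use $\Theta=-A^\dagger\mathbb S^m$ and $g=\kappa=1$. In both cases $H=O(\log(m)\log(n)/\eta^2)$ by Lemma 12. We write

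$$L_m=1+\log_Km,\qquad L_n=1+\log_Kn.$$

To *estimate* $Aw$ means to draw $O(\log(mnT)/\eta^2)$ columns from $w$, read them, and average them. We estimate $A^\dagger d$ in the same way. By Lemma 12, all the estimates in a run are within $\eta$ of their targets with probability at least $0.99$. The analysis below assumes this event and the events of Lemma 5.

## 4 Boosting algorithms

The following theorem is our main result.

**Theorem 7** *There is an absolute constant $c$ such that the following holds for every batch size $b\ge(\log(4mn)/\epsilon)^c$. With probability at least $0.9$, an $\epsilon$-accurate vector with $O(\log(m)/\epsilon^2)$ non-zeros can be found*

*(a) for every symmetric relaxation, in*

$$O\left(\sqrt{\frac{(1+\log_bm)(1+\log_bn)}{\epsilon}}\right)\ \text{rounds;}$$

*(b) for every relaxation, in*

$$O\left(\left(\frac{(1+\log_bn)^2\log m}{\epsilon^2}\right)^{1/3}\right)\ \text{rounds.}$$

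We discuss the theorem before proving it. The accuracy and the sparsity of the output are those of [SSS08]. In exchange for the smaller exponents, the algorithms are randomized and depend logarithmically on $n$. Part (b) improves the iteration bound of [SSS08] for the whole family as long as $\log_bn\ll\log(m)/\epsilon^2$. When $b$ is also at least a fixed power of $mn$, however small, part (a) gives $O(1/\sqrt\epsilon)$ rounds with no logarithmic factor. For the hard margin, the proof with $K=3$ gives $O(\sqrt{\log(m)\log(n)/\epsilon})$ rounds with batches of size $\tilde O(\epsilon^{-5/2})$.

### 4.1 A first algorithm: symmetric relaxations

The algorithm for a sparse relaxation is given in Fig. 1. Each iteration takes two rounds, in steps 1 and 4.

> **Input:** a $(g,\kappa)$-sparse relaxation $f$. Set $\alpha=L_n/L_m$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw a pool $I$ of rows and a pool $J$ of columns, and read them. Let $\hat A$ agree with $A$ on these rows and columns and be zero elsewhere. Put $x(d)=d([m]\setminus I)$ and $y(w)=w([n]\setminus J)$.
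> 2. Find a saddle point $(d_t,w_t)$, minimizing over $d\in\mathbb S^m$ and maximizing over $w\in\mathbb S^n$, of
> $$f(d)+\langle d,\hat Aw\rangle+\frac\alpha2x(d)^2-\frac1{2\alpha}y(w)^2 .$$
> 3. With $x_t=x(d_t)$ and $y_t=y(w_t)$, set $\delta_t=\max\{\eta,\ \sqrt\alpha\,x_t+y_t/\sqrt\alpha\}$ and $a_t=1/\delta_t$.
> 4. Estimate $Aw_t$ and $-A^\dagger d_t$, and use them to update the row and column weights.
>
> **Output:** $\bar w=\sum_ta_tw_t/\sum_ta_t$.

*Figure 1: Boosting for sparse relaxations.*

The first-order conditions of the two players in step 2 add up to the following inequality, for all $d$ and $w$:

$$f(d_t)+\langle d_t,\hat Aw\rangle-f(d)-\langle d,\hat Aw_t\rangle\le\alpha x_t\big(x(d)-x_t\big)+\frac{y_t}{\alpha}\big(y(w)-y_t\big)+\eta . \tag{2}$$

The term $\eta$ is unnecessary for an exact saddle point. We keep it to allow approximate solutions in Sec. 4.3. The key lemma transfers Eq. (2) to the true matrix.

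**Lemma 8** *In iteration $t$, for all $d$ and $w$,*

$$G_t(d,w)\le\delta_t\big(\sqrt\alpha\,x(d)+y(w)/\sqrt\alpha\big)-\delta_t^2/2+2\eta .$$

**Proof:** The matrix $A-\hat A$ vanishes on the rows in $I$ and on the columns in $J$. Hence $|\langle d,(A-\hat A)w\rangle|\le x(d)y(w)$ for all $d$ and $w$. Replacing $\hat A$ by $A$ in Eq. (2) thus costs at most $x_ty(w)+x(d)y_t$, and

$$G_t(d,w)\le(\alpha x_t+y_t)\,x(d)+(x_t+y_t/\alpha)\,y(w)-\alpha x_t^2-y_t^2/\alpha+\eta .$$

Let $\delta=\sqrt\alpha x_t+y_t/\sqrt\alpha$. The two coefficients equal $\sqrt\alpha\,\delta$ and $\delta/\sqrt\alpha$, and $\alpha x_t^2+y_t^2/\alpha\ge\delta^2/2$. Finally, $\delta\le\delta_t$ and $\delta^2\ge\delta_t^2-\eta^2$. ∎

**Proof [of Thm. 7(a)]:** Suppose first that $f$ is sparse. Take $d^*,w^*$ as in Lemma 4, with $d^*$ having at most $\kappa$ non-zeros per block. Let $V_t$ and $V'_t$ be the rows and columns marked in iteration $t$.

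Apply Lemma 6 to $d^*$ with $\theta=Aw_t$, and to $w^*$ with $\theta=-A^\dagger d_t$. This gives $d',w'$ with $x(d')=d^*(V_t)$ and $y(w')=w^*(V'_t)$. Since $f(d')=f(d^*)$, we have $G_t(d^*,w^*)\le G_t(d',w')+14\eta$. Lemma 8 now yields

$$a_tG_t(d^*,w^*)\le\sqrt\alpha\,d^*(V_t)+w^*(V'_t)/\sqrt\alpha-\delta_t/2+16\eta a_t .$$

By Lemma 5, $\sum_td^*(V_t)\le L_m$ and $\sum_tw^*(V_t')\le L_n$. Put $D=\sum_t\delta_t$. The Cauchy–Schwarz inequality gives $\sum_ta_t\ge T^2/D$. Summing over $t$ and using Lemma 4, we obtain

$$\rho-M(A\bar w)\le\frac{D\,\big[2\sqrt{L_mL_n}-D/2\big]_+}{T^2}+16\eta\le\frac{2L_mL_n}{T^2}+16\eta . \tag{3}$$

For $T=\lceil2\sqrt{L_mL_n/\epsilon}\rceil$ the right-hand side is at most $\epsilon/2+16\eta$.

For a symmetric $f$, run the algorithm on the sparse problem given by Lemma 13. This adds $12\eta$ to the error. Then replace $\bar w$ by the empirical distribution of $O(\log(m)/\eta^2)$ draws from it. By Lemma 12, applied to the original matrix, this adds at most $\eta$ with probability $0.99$. The total error is below $\epsilon$, and the total failure probability is below $0.1$.

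It remains to check the batch size. Take $K=\sqrt b$. The sparse problem has $m\cdot\mathrm{poly}$ rows, each a copy of a row of $A$, so its parameter $L_m$ is $O(1+\log_bm)$. The quantities $T,g,\kappa,H$ and the sample sizes of the estimates are all poly. Each round therefore reads at most $\sqrt b\cdot\mathrm{poly}\le b$ rows and columns when $c$ is large enough. ∎

### 4.2 A general scheme

For an arbitrary $f$, one example cannot be traded for another. We keep the pool of hypotheses, and we control the examples by their relative entropy to a reference distribution $q_t$. The algorithm is given in Fig. 2.

We may discard the examples that have weight zero throughout $\mathbb S^m\cap\mathrm{dom}(f)$. The distributions $q_t$ and $d_t$ then have full support.

> **Input:** a relaxation $f$. Let $q_1$ be uniform, $\sigma=\sqrt{40\log(m)/T}$, and $\lambda=\log(m)/(\sigma L_n)$.
>
> **For** $t=1,\dots,T$:
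>
> 1. Draw and read a pool $J$ of columns, and put $y(w)=w([n]\setminus J)$. In the same round, obtain an estimate $r$ of $A^\dagger q_t$. Form $\hat A$ by replacing each column $j\notin J$ with the constant $r_j$.
> 2. Find $w_t\in\mathbb S^n$ maximizing
> $$\min_{d\in\mathbb S^m}\Big(f(d)+\langle d,\hat Aw\rangle+\tfrac1\lambda\mathrm{KL}(d\|q_t)\Big)-\tfrac{3\lambda}2y(w)^2 ,$$
> and let $d_t$ be the corresponding minimizer.
> 3. Set $y_t=y(w_t)$, $\Delta_t=\|d_t-q_t\|_1$, $\delta_t=\Delta_t+3\lambda y_t$, and $a_t=\sigma/\max\{\sigma,\delta_t\}$.
> 4. Estimate $-A^\dagger d_t$ and update the column weights. In the same round, obtain an estimate $z\in[-y_t,y_t]^m$ of $\sum_{j\notin J}w_{t,j}Ae^j$ by sampling from $w_t$ outside $J$ and scaling by $y_t$.
> 5. Set $d^+_{t,i}\propto d_{t,i}\exp(-\lambda z_i)$ and $q_{t+1}=(1-a_t)q_t+a_td_t^+$.
>
> **Output:** $\bar w=\sum_ta_tw_t/\sum_ta_t$.

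*Figure 2: Boosting for arbitrary relaxations.*

Again we use only an approximate form of the first-order condition for $w_t$:

$$\forall w\in\mathbb S^n,\qquad\langle d_t,\hat A(w-w_t)\rangle\le3\lambda y_t\big(y(w)-y_t\big)+\eta . \tag{4}$$

**Lemma 9** *In iteration $t$, for all $d$ and $w$,*

$$G_t(d,w)\le\frac{\mathrm{KL}(d\|q_t)-\mathrm{KL}(d\|d_t^+)}\lambda+\delta_ty(w)-\frac{\delta_t^2}{10\lambda}+5\eta .$$

**Proof:** The optimality of $d_t$ gives the three-point inequality [CT93]

$$f(d_t)-f(d)+\langle d_t-d,\hat Aw_t\rangle\le\frac{\mathrm{KL}(d\|q_t)-\mathrm{KL}(d\|d_t)-\mathrm{KL}(d_t\|q_t)}\lambda .$$

By Hoeffding's lemma, $\log\sum_id_{t,i}e^{-\lambda z_i}\le-\lambda\langle d_t,z\rangle+\lambda^2y_t^2/2$. By the definition of $d_t^+$, this means that

$$\langle d_t-d,z\rangle\le\frac{\mathrm{KL}(d\|d_t)-\mathrm{KL}(d\|d_t^+)}\lambda+\frac{\lambda y_t^2}2 .$$

Up to a constant vector, $(A-\hat A)w_t$ is within $\eta$ of $z$, and constant vectors are orthogonal to $d_t-d$. Adding the two inequalities and using Pinsker's inequality, we get

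$$f(d_t)-f(d)+\langle d_t-d,Aw_t\rangle\le\frac{\mathrm{KL}(d\|q_t)-\mathrm{KL}(d\|d_t^+)}\lambda-\frac{\Delta_t^2}{2\lambda}+\frac{\lambda y_t^2}2+2\eta . \tag{5}$$

The vector $(A-\hat A)^\dagger d_t$ vanishes on $J$, and its other entries have magnitude at most $\Delta_t+\eta$. So Eq. (4) implies

$$\langle d_t,A(w-w_t)\rangle\le\delta_ty(w)-3\lambda y_t^2+\Delta_ty_t+3\eta . \tag{6}$$

The left-hand sides of Eqs. (5) and (6) sum to $G_t(d,w)$. With $Y=\lambda y_t$, the lemma follows from

$$\tfrac12\Delta_t^2-\Delta_tY+\tfrac52Y^2\ \ge\ \tfrac14\Delta_t^2+\tfrac32Y^2\ \ge\ \tfrac1{10}(\Delta_t+3Y)^2 .$$

The first step drops a square, and the second is the Cauchy–Schwarz inequality. ∎

**Proof [of Thm. 7(b)]:** Take $d^*,w^*$ as in Lemma 4. By Lemma 6, we may replace $y(w^*)$ in Lemma 9 by the mass of $w^*$ on the marked columns, at a cost of $7\eta$. By Lemma 5, these masses sum over $t$ to at most $L_n$. By convexity,

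$$a_t\big(\mathrm{KL}(d^*\|q_t)-\mathrm{KL}(d^*\|d_t^+)\big)\le\mathrm{KL}(d^*\|q_t)-\mathrm{KL}(d^*\|q_{t+1}),$$

and the right-hand sides telescope to at most $\log m$. Moreover, $a_t\delta_t\le\sigma$ always, and $a_t\delta_t^2\ge\sigma^2$ whenever $a_t<1$. Let $T'$ be the number of iterations with $a_t<1$. Since $\sigma L_n=\log(m)/\lambda$,

$$\sum_ta_tG_t(d^*,w^*)\le\frac{2\log m-T'\sigma^2/10}{\lambda}+12\eta\sum_ta_t .$$

If $T'\ge T/2$, the fraction is non-positive. Otherwise $\sum_ta_t\ge T/2$. In either case Lemma 4 gives

$$\rho-M(A\bar w)\le\frac{4\log m}{\lambda T}+12\eta\le\frac{26L_n\sqrt{\log m}}{T^{3/2}}+12\eta .$$

Take $T=\lceil(52L_n\sqrt{\log m}/\epsilon)^{2/3}\rceil$ and $K=\sqrt b$. The batch size and the final sparsification are handled as in part (a). ∎

### 4.3 Efficient implementation

The optimization steps involve only entries that have already been read, and they need not be solved exactly.

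In Fig. 2, computing the inner minimizer is the same entropic problem that defines the distributions in [SSS08]. The outer objective is concave and $4\lambda$-smooth with respect to the $\ell_1$ norm. Eq. (4) asks for a Frank–Wolfe gap of at most $\eta$, which the Frank–Wolfe method reaches in $O(1+\lambda/\eta)$ steps [Jag13]. An iteration therefore takes poly many solutions of that entropic problem and $(mb+n)\cdot\mathrm{poly}$ further operations.

In Fig. 1, put $\beta=\alpha+1/\alpha$. A duality gap of $\zeta=\eta^2/(2\beta)$ in step 2 suffices. To see this, test the gap at $d_t+s(d-d_t)$ and $w_t+s(w-w_t)$, use convexity of $f$, and divide by $s$. This gives Eq. (2) with error $\zeta/s+s\beta/2$, which equals $\eta$ for $s=\eta/\beta$. For the hard and soft margins the sparse problem lives on a capped simplex, as noted after Lemma 13. Entropic mirror-prox [Nem04], with the projection procedure of [SSS08], reaches the required gap in $b(m+n)\cdot\mathrm{poly}$ operations. For large $m$ and $n$ this is less than the $mn$ operations needed to compute all the edges once.

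## 5 Lower bounds

We now show that both exponents in Thm. 7 are optimal. Throughout this section, $\epsilon$ is below a small absolute constant, $b\ge(\log(4mn)/\epsilon)^c$ is an integer with $c$ large enough, and $N=\min\{m,n\}\ge b^3$. The algorithm may be randomized and may output any $w\in\mathbb B_1^n$. Since the instances are random, it suffices to treat deterministic algorithms.

### 5.1 The hard and soft margins

**Theorem 10** *An algorithm that finds an $\epsilon$-accurate vector for the hard margin with probability $0.9$ on every matrix needs $\Omega(\log_b(N)/\sqrt\epsilon)$ rounds.*

For $m=n$ this matches Thm. 7(a) up to a constant factor. Repeating each row $\nu$ times turns the hard margin into $\mathrm{AvgMin}_\nu$. The bound therefore holds for the soft margin too, with $m/\nu$ in place of $m$.

**Proof:** Let $h=\lfloor1/(2\sqrt\epsilon)\rfloor$, $\ell=\lfloor\frac13\log_bN\rfloor$ and $Q=b^2$. Divide the types $1,\dots,h\ell$ into $h$ consecutive groups of size $\ell$. The $j$th type of each group has $Q^{\ell-j}$ columns and, except in the last group, the same number of rows. There is also one row of type 0. All other rows and columns are blank. Define a matrix $C$ as follows, with all unspecified entries zero.

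- The row of type 0 equals $1-1/h$ on the first group and $-1/h$ on all other columns.
- A row of type $t\ge1$ equals $-1$ on the columns of its group whose type is at most $t$. If $t$ is the last type of its group, the row also equals $+1$ on the whole next group.

Let $A_{i,j}=(1+C_{i,j})/2$, and permute the rows and the columns uniformly at random.

Putting weight $1/h$ on the last column of each group gives $Cw=0$, so $\rho\ge1/2$. An $\epsilon$-accurate $w$ therefore satisfies $(Cw)_i\ge1-\sum_jw_j-2\epsilon$ for all $i$. Let $W_k$ be its total weight on group $k$. The row of type 0 gives $W_1\ge1/h-2\epsilon$, and the last row of group $k$ gives $W_{k+1}\ge W_k-2\epsilon$. Hence

$$W_h\ge1/h-2h\epsilon\ge1/(2h). \tag{7}$$

Let $\mathcal I_r$ record the positions of all rows and columns of each type less than $r$. For each group up to the one containing $r$, let it also record the set of its rows and the set of its columns.

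Given $\mathcal I_r$, any fixed row or column has a type greater than $r$ with probability at most $1/Q$. For an index in the current group, this holds because the multiplicities decrease by factors of $Q$. For an index outside the recorded sets, the probability is at most $(1+2hQ^{\ell-1})/N\le1/Q$.

Consider a simulated run in which, during round $r$, a requested row or column of type greater than $r$ is answered as if it were blank. By the definition of $C$, the answers in round $r$ are determined by $\mathcal I_{r+1}$. The requests in round $r$ are thus determined by $\mathcal I_r$. So over $T<(h-1)\ell$ rounds, the real and simulated runs differ with probability at most $2bT/Q$.

The simulated output is determined by $\mathcal I_{T+1}$, so its expected absolute weight on the last group is at most $1/Q$. By Markov's inequality it satisfies Eq. (7) with probability at most $2h/Q$. The real run therefore succeeds with probability at most $(2bT+2h)/Q<1/2$. ∎

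### 5.2 General relaxations

**Theorem 11** *Let $m$ be even. There is a relaxation in the family of [SSS08] for which finding an $\epsilon$-accurate vector with probability $0.9$ on every matrix needs $\Omega(\epsilon^{-2/3})$ rounds.*

**Proof:** Let $h$ be the largest odd integer with $h^{3/2}<1/(128\epsilon)$, and let $k=bh\lceil\log_2(m+1)\rceil+10$. For $u,z\in\mathbb F_2^k$ write $\chi_u(z)=(-1)^{\langle u,z\rangle}$.

*The relaxation.* Split the rows into equal halves $Z_0,Z_1$ and label them by points of $\mathbb F_2^k$ with two properties.

1. Any $bh$ of the labels are linearly independent.
2. For all $u,u_0,\dots,u_{h-1}$, put $\psi=1+\mathrm{sign}(\chi_{u_0}+\dots+\chi_{u_{h-1}})$. The average of $\psi\chi_u$ over each half is within $\epsilon/4$ of its mean over $\mathbb F_2^k$.

Independent uniform labels have both properties with positive probability. The first fails with probability at most $(m+1)^{bh}2^{-k}$. By Hoeffding's inequality the second fails with probability at most $4\cdot2^{k(h+1)}e^{-m\epsilon^2/256}$, which is small because $m\ge b^3$.

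Write $\hat d_s(u)=\sum_{z\in Z_s}d_z\chi_u(z)$, and let $f$ be the indicator of

$$\mathcal D=\{d\in\mathbb S^m:\ |\hat d_0(u)-\hat d_1(u)|\le\epsilon\ \text{ for all }u\}.$$

This set contains the uniform distribution, by property 2 with $\psi\equiv2$. Consequently, the vectors whose absolute values are dominated by a member of $\mathcal D$ form the unit ball of a sign-invariant norm. That ball meets the simplex exactly in $\mathcal D$, so the relaxation is an instance of Example 1 of [SSS08].

*The matrix.* For two *names* $u,v\in\mathbb F_2^k$, let $c(u,v)$ be the vector equal to $\chi_u$ on $Z_0$ and to $-\chi_v$ on $Z_1$. Draw independent uniform names $u_0,\dots,u_{2h-1}$. Define *chain* vectors $c_j=c(u_{j-1},u_j)$ for $1\le j\le2h-1$, and put $c_0=c(u_{2h-1},u_0)$. For $2h\le j\le n$, let $c_j$ use two fresh uniform names. The columns of $A$, in uniformly random order, are

$$\frac12\mathbf 1+\frac14\Big(c_j+\frac{c_0}{2h-1}\Big),\qquad j=1,\dots,n .$$

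For $d\in\mathcal D$ we have $\sum_{j=0}^{2h-1}\langle d,c_j\rangle=\sum_j(\hat d_0(u_j)-\hat d_1(u_j))\ge-2h\epsilon$. Uniform weights on the chain thus show that $\rho\ge1/2-\epsilon/2$.

Except with probability $2n2^{h-k}<0.01$, the names $u_0,\dots,u_{h-1}$ are linearly independent and every other name lies outside their span. Assume this, and take $d_z\propto\psi(z)$. Then $\mathbb E\psi=1$, and for each of these $h$ names

$$\mathbb E[\psi\chi_u]=\mu:=2^{1-h}\binom{h-1}{(h-1)/2}\ge\frac1{2\sqrt h}.$$

For every other name the mean is zero. By property 2, $\hat d_s(u)$ is within $\epsilon/2$ of $\mathbb E[\psi\chi_u]/2$ for all $s$ and $u$. Hence $d\in\mathcal D$. Moreover, up to an error of $\epsilon$, the product $\langle d,c_j\rangle$ equals $\mu/2$ for $j=h$, equals $-\mu/2$ for $j=0$, and vanishes otherwise.

Let $w_h$ be the weight that $w\in\mathbb B_1^n$ gives to the middle column of the chain. The preceding estimates give

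$$M(Aw)\le\langle d,Aw\rangle\le\frac12-\frac\mu8\Big(\frac1{2h-1}-w_h\Big)+\frac\epsilon2 .$$

By the choice of $h$, every $\epsilon$-accurate $w$ must have $w_h>1/(4h-2)$.

*Finding the middle column.* Before round $r\le h-1$, reveal to the algorithm the first $r$ and last $r$ names of the chain, and the positions of its first $r$ and last $r$ columns. Call a round *lucky* if it reads a chain column whose position has not been revealed.

Suppose that no earlier round was lucky. Then each unrevealed chain name, and each name of an unread column outside the chain, has been observed only through the at most $bh$ rows read so far. By property 1, the corresponding signs are independent and uniform. This holds wherever the unrevealed chain columns lie among the unread, unrevealed positions. All such placements therefore give the transcript the same likelihood. Conditionally on the transcript, the placement is uniform, and there are at least $n/2$ such positions.

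Each round is thus the first lucky one with probability at most $4hb/n$. After $h-2$ rounds without luck, the middle column is still unrevealed. The output has fewer than $4h$ entries above $1/(4h-2)$, so it includes that column among them with probability at most $8h/n$. The success probability is at most $0.01+(4h^2b+8h)/n<1/2$. ∎

## 6 Discussion

The number of hypotheses in a large-margin vote and the number of visits to the data needed to find it grow at different rates. Up to logarithmic factors, the first is $\epsilon^{-2}$ in the worst case. The second is $\epsilon^{-1/2}$ for symmetric relaxations and $\epsilon^{-2/3}$ for the whole family.

Several questions remain. For general relaxations our bounds differ by logarithmic factors. Our lower bounds concern algorithms that read rows and columns, and do not cover arbitrary computations during a pass. Finally, we have not optimized the batch size. It would be interesting to know whether $\tilde O(\epsilon^{-1/2})$ rounds can be achieved while reading only $\tilde O(\epsilon^{-2})$ rows and columns in total.

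## A Technical lemmas

The first lemma is the standard sampling argument for sparse strategies (see [LY94]).

**Lemma 12** *Let $\tilde w$ be the empirical distribution of $s$ independent draws from $w\in\mathbb S^n$. Then $\|Aw-A\tilde w\|_\infty\le\eta$ with probability at least $1-2me^{-s\eta^2/2}$. The set $A\mathbb S^n$ contains an $\eta$-net of size $\exp(O(\log(m)\log(n)/\eta^2))$. The analogous statements hold for $A^\dagger$.*

**Proof:** Apply Hoeffding's inequality to each row. For $s=\lceil2\log(4m)/\eta^2\rceil$ the probability is positive, so the at most $n^s$ averages of $s$ columns form a net. ∎

The second lemma uses the representation of a symmetric objective by mixtures of tail averages, known from the theory of risk measures [Kus01].

**Lemma 13** *Let $f$ be symmetric. Without reading $A$, one can draw a list of $m\cdot\mathrm{poly}$ row indices and define a $(g,\kappa)$-sparse relaxation $f'$ on the list, with $g$ and $\kappa$ poly. If $A'$ is the matrix of listed rows and $M'$ is the margin defined by $f'$, then with probability at least $0.99$,*

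$$\forall w\in\mathbb S^n,\qquad|M(Aw)-M'(A'w)|\le6\eta .$$

**Proof:** Let $u^\nu$ be the uniform distribution on the first $\nu$ coordinates. The non-increasing distributions are exactly the mixtures $\sum_\nu\pi_\nu u^\nu$ with $\pi\in\mathbb S^m$. Put $\phi(\pi)=f(\sum_\nu\pi_\nu u^\nu)$. By symmetry and the rearrangement inequality,

$$M(\theta)=\min_{\pi\in\mathbb S^m}\Big(\phi(\pi)+\sum_\nu\pi_\nu\,\mathrm{AvgMin}_\nu(\theta)\Big). \tag{8}$$

Let $s$ be an integer to be chosen below. For $0\le j\le\log_2m$, let block $j$ consist of $r_j=\lceil sm/2^j\rceil$ independent uniform row indices. For $\nu\in[m]$ with $2^j\le\nu<2^{j+1}$, put $s_\nu=\nu r_j/m$, so that $s\le s_\nu\le\min\{r_j,2s+1\}$. Let $\mathcal D_\nu$ be the set of distributions on block $j$ with entries at most $1/s_\nu$, and define

$$f'(d)=\min\Big\{\phi(\pi):\ \pi\in\mathbb S^m,\ d\in\textstyle\sum_\nu\pi_\nu\mathcal D_\nu\Big\}.$$

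The admissible pairs $(\pi,d)$ form a compact convex set, so $f'$ is closed and convex. It is invariant under permutations within blocks.

The margin $M'$ is given by Eq. (8) with $\mathrm{AvgMin}_\nu(\theta)$ replaced by $C_\nu(\theta')=\min_{d\in\mathcal D_\nu}\langle d,\theta'\rangle$. Each of these minima is attained on the $2s+1$ smallest entries of the block, with ties broken in a fixed order. Thus $f'$ is $(\lfloor\log_2m\rfloor+1,\ 2s+1)$-sparse.

It remains to compare $C_\nu$ with $\mathrm{AvgMin}_\nu$. Fix $\theta\in[-1,1]^m$, and let $\theta'$ be the list of its sampled entries. For $\gamma\in[-1,1]$ put

$$F(\gamma)=\frac1\nu\sum_{i=1}^m[\gamma-\theta_i]_+,\qquad\hat F(\gamma)=\frac1{s_\nu}\sum_{i\in\text{block }j}[\gamma-\theta'_i]_+ .$$

Linear programming duality gives

$$\mathrm{AvgMin}_\nu(\theta)=\max_{\gamma\in[-1,1]}\big(\gamma-\min\{F(\gamma),2\}\big),$$

and the same formula with $\hat F$ gives $C_\nu(\theta')$. The truncation at 2 has no effect, because $\gamma=-1$ already achieves the value $-1$. Rounding $\gamma$ down to a grid of step $\eta$ starting at $-1$ loses at most $\eta$ in either maximum.

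The variable $\hat F(\gamma)$ is a sum of independent terms in $[0,2/s]$, and its mean is $F(\gamma)$. By Bernstein's inequality, $|\hat F-F|\le\eta(1+F)$ except with probability $2e^{-\eta^2s/6}$. On this event the truncated values differ by at most $3\eta$.

Take a union bound over $\nu$, the grid, and the net of Lemma 12. For a suitable $s$ that is poly, with probability at least $0.99$ we have $|C_\nu-\mathrm{AvgMin}_\nu|\le4\eta$ at all net points and for all $\nu$. Both functions are 1-Lipschitz, so they differ by at most $6\eta$ on all of $A\mathbb S^n$. Eq. (8) completes the proof. ∎

For the soft margin $\mathrm{AvgMin}_\nu$, the same proof lets us keep a single block and take $f'$ to be the indicator of $\mathcal D_\nu$.

## References

[AKZ19] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.

[Ass24] S. Assadi. A simple (1−ε)-approximation semi-streaming algorithm for maximum (weighted) matching. In *SOSA*, 2024.

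[CH22] Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. In *NeurIPS*, 2022.

[CJJS21] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *COLT*, 2021.

[CJJS24] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In *SODA*, 2024.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[CT93] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3), 1993.

[GK95] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2), 1995.

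[GLM19] A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. In *ICML*, 2019.

[Jag13] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[KOS26] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[KS24] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version.

[Kus01] S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3, 2001.

[KY99] P. Klein and N. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. In *IPCO*, 1999.

[LY94] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

[MHT22] R. Mitsuboshi, K. Hatano, and E. Takimoto. Boosting as Frank-Wolfe. arXiv:2209.10831, 2022.

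[Nem04] A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1), 2004.

[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1), 2005.

[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[RW05] G. Rätsch and M. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6, 2005.

[SS99] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 6(1), 1999.

[SSS08] S. Shalev-Shwartz and Y. Singer. On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms. In *COLT*, 2008.

[WGV08] M. Warmuth, K. Glocer, and S. V. N. Vishwanathan. Entropy regularized LPBoost. In *ALT*, 2008.
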